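# WHICH MOMENTS DOES A FRACTIONAL COVER CONTROL? ASYMPTOTIC SPECIFICITY CONSTANTS AND A HARDNESS THRESHOLD FOR EVEN MOMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For independent latent blocks, a fractional-cover program gives the optimal mean-square bound on how much a learned block depends on nuisance factors. We study how far this extends to $L^p$ errors and $L^p$ specificity of a scalar block. Fix $2<p<\infty$, and let the cover value $\mathcal C$ be large relative to every squared task error. The optimal bound then lies between $(G_p/\gamma_p-o(1))\sqrt{\mathcal C}$ and $(G_p+o(1))\sqrt{\mathcal C}$, where $G_p$ is the Gaussian $L^p$ Poincaré constant and $\gamma_p$ is the $L^p$ norm of a standard normal. For even $p$, both constants are sharp and it is NP-hard to tell the two extremes apart. In this regime the program therefore loses a factor $\gamma_p$, and no polynomial-time bound guarantees a smaller loss unless P = NP. For every other finite $p>2$, approximation within some factor greater than one is NP-hard. Finally, for unit errors and cover value at most $\tau$, the worst specificity has order $\tau\log(1+\sqrt{p/\tau})$, uniformly in $p,\tau\ge2$.

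## 1 INTRODUCTION

A learned block can have little nuisance variance and still be badly mixed on rare inputs. Higher moments detect such failures. Anonymous (2027), the source of our setting, bounds nuisance variance by a linear program that fractionally covers the coordinates excluded by each task. That bound is optimal given the local variance constraints. We ask: *when errors are measured in $L^p$, how much can the covering bound be improved, and can the improvement be computed?*

We treat independent blocks and a scalar target. Fix $2<p<\infty$ and suppose that each squared task error is small compared with the cover value. The program then determines the optimal bound up to a factor $\gamma_p+o(1)$ (Theorem 5). For even $p$, support patterns with identical cover values differ by this whole factor, and distinguishing them is NP-hard (Theorem 7). At $p=4$ the threshold is $3^{1/4}$. Hardness of some constant factor holds for every finite $p>2$. Theorem 9 describes the transition to the supremum norm, where the optimal bound is an integral cover.

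The main difficulty is that a representation can be any function of all the blocks. To prove that a pattern permits little mixing, we must bound every nonlinear function with the correct leading constant. A Gaussian comparison inequality for overlapping exclusions (Theorem 4) supplies that constant.

**What is borrowed, and what is new.** The model, the covering program and the case $p=2$ are due to Anonymous (2027), building on Efron & Stein (1981) and Madiman & Barron (2007). Boucheron et al. (2005) prove Efron–Stein moment inequalities with constants of order $\sqrt p$, and we adapt their moment recursion. Schneider & Solecki (2020) obtain sub-Gaussian tails for functions that are Lipschitz in a covering metric. Caputo & Salez (2024) develop the corresponding entropy inequalities beyond product measures. These works do not determine the leading $L^p$ constant or the complexity of the best bound for a given pattern.

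Our comparison adapts Bobkov's (1997) inequality, in the martingale style of Barthe & Maurey (2000). The passage from isoperimetry to a one-dimensional Gaussian function follows Ehrhard (1984) and Bakry & Ledoux (1996). Gaussian moments are known hardness thresholds for subspace approximation and the $L_p$ Grothendieck problem (Kindler et al., 2010; Deshpande et al., 2011; Guruswami et al., 2016). Those finite-dimensional problems exploit the contrast between one sign and a sum of many small terms, as we do. Our set system is in the tradition of Lund & Yannakakis (1994) and Feige (1998). To our knowledge, the comparison for fractional covers, the specificity threshold and the growth law are new.

## 2 SETUP: MOMENT ERRORS AND THE OPTIMAL BOUND

Let $Z_1,\dots,Z_B$ be independent blocks with densities, and let the target block $b$ be scalar. Task $t$ has support $S_t$, true signature $r_t$, and a fitted signature $\widetilde r_t$ whose inverse is $L_t$-Lipschitz on its image. A representation $h$ has errors
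$$e_t(z)=\widetilde r_t(h_{S_t}(z))-r_t(z_{S_t}).$$
The index $t$ ranges over tasks containing $b$. Their *exclusion sets* $E_t=[B]\setminus S_t$ are assumed to cover every $c\ne b$.

A *fractional cover* is a vector $w\ge0$ with $\sum_{t:c\in E_t}w_t\ge1$ for all $c\neq b$. For error levels $\delta_t>0$, the source's program and its dual are
$$\mathcal C=\min_{w}\sum_tw_t\delta_t^2=\max\Big\{\sum_{c\ne b}y_c:\ y\ge0,\ \sum_{c\in E_t}y_c\le\delta_t^2\text{ for all }t\Big\}.\tag{1}$$

Each block is measure-isomorphic to a standard normal scalar, so we may take the blocks to be such scalars in the following definition. For real $H\in L^p$, put
$$\rho_A(H)=\inf_\psi\|H-\psi(Z_A)\|_p,\qquad \mathcal S_p=\sup\{\rho_{\{b\}}(H):\ \rho_{S_t}(H)\le\delta_t\text{ for all }t\}.\tag{2}$$
We call $H$ *feasible* if it meets these constraints. Theorem 4 of Anonymous (2027) gives $\mathcal S_2^2=\mathcal C$. The relaxation (2) loses nothing at the level of signatures.

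**Proposition 1 (Realization by one fitted model).** *Let $2\le p<\infty$. The supremum of $\rho_{\{b\}}(h_b)$ over models with $h_b\in L^p$ and $L_t\|e_t\|_p\le\delta_t$ equals $\mathcal S_p$. It is approached with standard normal blocks, all $L_t=1$, and diffeomorphisms $h,r_t,\widetilde r_t$.*

*Proof.* Extend the $b$-coordinate of $\widetilde r_t^{-1}$ to an $L_t$-Lipschitz function $\ell_t$ on the whole signature space. Then $|h_b-\ell_t(r_t(Z_{S_t}))|\le L_t|e_t|$, so $h_b$ is feasible.

Conversely, take a feasible $H$ and shrink it slightly, so that $\|H-\psi_t(Z_{S_t})\|_p<\delta_t$ for suitable $\psi_t$. By density, assume that $H$ and all $\psi_t$ are smooth and compactly supported. For a large constant $A$, set
$$h=(Az_b+H(z),\,z_{-b}),\qquad r_t=(Az_b+\psi_t(z_{S_t}),\,z_{S_t\setminus\{b\}}),\qquad \widetilde r_t=\mathrm{id}.$$
These maps are diffeomorphisms, $|e_t|=|H-\psi_t|$, and $\rho_{\{b\}}(h_b)=\rho_{\{b\}}(H)$. Tasks omitting $b$ receive identity signatures and have zero error. □

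**Two Gaussian constants.** Let $g$ be standard normal and $\gamma_p=\|g\|_p$. Let $G_p$ be the least constant such that
$$\inf_{m\in\mathbb R}\|u(g)-m\|_p\le G_p\|u'(g)\|_p\tag{3}$$
for all locally absolutely continuous $u$. Linear $u$ gives $G_p\ge\gamma_p$, and the Maurey–Pisier inequality gives $G_p\le\frac\pi2\gamma_p$ (Pisier, 1986). Approximating $u'$ in $L^p$, and applying (3) to the difference, shows that $G_p$ is approached by functions with
$$u'\in C_c^\infty(\mathbb R),\qquad \|u'(g)\|_p=1.\tag{4}$$

## 3 GAUSSIAN COMPARISON FOR OVERLAPPING EXCLUSIONS

In this section $(E_t)$ is any finite family of sets of nuisance blocks, with a fractional cover $w$. Let $Z^E$ be $Z$ with the blocks in $E$ taken from an independent copy $Z'$. Write $H^{(t)}=H(Z^{E_t})$. Let $P_t$ and $\operatorname{Var}_t$ denote mean and variance over $Z_{E_t}$ with the other blocks fixed. Define
$$\Gamma(H)=\sum_tw_t\operatorname{Var}_tH,\qquad J(H)=\sum_tw_t\,\mathbb E|H-H^{(t)}|^p.$$
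The next two lemmas concern functions of the nuisance blocks alone.

**Lemma 2 (Moment increments).** *If $0\le F\in L^q$ and $0<\theta\le q/2$, then*
$$\|F\|_q^q-\|F\|_{q-\theta}^q\le\sum_tw_t\,\mathbb E\Big[\big(F^{q-\theta}-(F^{(t)})^{q-\theta}\big)\big(F^\theta-(F^{(t)})^\theta\big);\ F>F^{(t)}\Big].$$

*Proof.* Put $\alpha=q/(q-\theta)\in(1,2]$ and $Y=F^{q-\theta}$. Let $P_A$ integrate out $Z_A$, and set $\mathcal E_A(Y)=\mathbb E[Y^\alpha-(P_AY)^\alpha]$.

For $1<\alpha\le2$, the functional $\mathbb EY^\alpha-(\mathbb EY)^\alpha$ is convex on nonnegative variables (Latała & Oleszkiewicz, 2000). Hence integrating out other blocks cannot increase $\mathcal E_{\{c\}}$. Order the nuisance blocks and telescope:
$$\mathcal E_A(Y)=\sum_{c\in A}\mathcal E_{\{c\}}(P_{A\cap\{c'<c\}}Y)\ge\sum_{c\in A}\mathcal E_{\{c\}}(P_{\{c'<c\}}Y).$$
Equality holds when $A$ contains every nuisance block. The left side of the lemma is therefore at most $\sum_tw_t\mathcal E_{E_t}(Y)$.

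By Jensen's inequality, $(P_tY)^\alpha\ge P_tY\cdot P_t(Y^{\alpha-1})$. Thus $\mathcal E_{E_t}(Y)$ is at most the expected conditional covariance of $F^{q-\theta}$ and $F^\theta$, which is the stated expectation. □

Let $\Phi$ be the normal distribution function and $I=\Phi'\circ\Phi^{-1}$. Then $II''=-1$ on $(0,1)$ and $I(0)=I(1)=0$.

**Lemma 3 (Isoperimetry with a cubic remainder).** *If $f$ takes values in $[\alpha,1-\alpha]$, where $\alpha>0$, then*
$$I(\mathbb Ef)\le\mathbb E\sqrt{I(f)^2+\sum_tw_t(f-P_tf)^2}+C_\alpha\sum_tw_t\,\mathbb E|f-P_tf|^3,$$
*with $C_\alpha$ depending only on $\alpha$.*

*Proof.* Generate each block from a sequence of fair bits, and say that a bit lies in $E_t$ if its block does. Conditioning on finitely many bits commutes with every $P_t$. By martingale convergence, we may assume that $f$ depends on finitely many bits.

Let $M_i$ and $x_{t,i}$ be the conditional expectations of $f$ and $f-P_tf$ given the first $i$ bits. Set
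$$U_i=\Big(I(M_i)^2+\sum_tw_tx_{t,i}^2\Big)^{1/2},\qquad\text{so that } U_0=I(\mathbb Ef).$$
Fix the first $i-1$ bits, and write $m=M_{i-1}$ and $x=(x_{t,i-1})_t$. The next bit moves $(m,x)$ to $(m\pm d,x\pm\xi)$. If $i\in E_t$, then $\xi_t=d$, since $P_tf$ does not depend on bit $i$.

Let $a(x)$ be the $w$-weighted average of $x_t$ over those $t$ with $i\in E_t$. Their total weight is at least one, so
$$\sum_tw_tx_t^2=a(x)^2+\mathsf n(x)^2$$
for a seminorm $\mathsf n$. Also $a(\xi)=d$. Write $a=a(x)$ and $Q(s)=\sqrt{I(m+s)^2+(a+s)^2}$. By Minkowski's inequality, the conditional mean of $U_i$ is at least
$$\sqrt{\big(\tfrac12Q(d)+\tfrac12Q(-d)\big)^2+\mathsf n(x)^2}.$$

Using $II''=-1$, we compute
$$Q(0)Q''(0)=I'(m)^2-\frac{(I(m)I'(m)+a)^2}{I(m)^2+a^2},$$
which vanishes at $a=0$. The parameters range over a compact set, depending only on $\alpha$, on which $Q$ is smooth and positive. Taylor's theorem gives
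$$\tfrac12Q(d)+\tfrac12Q(-d)\ge Q(0)-C(|a|+|d|)d^2.$$
The conditional mean of $U_i$ is thus at least $U_{i-1}-C(|a|+|d|)d^2$. Moreover,
$$(|a|+|d|)d^2\le\sum_{t:i\in E_t}w_t(|x_t|+|d|)d^2\le\sum_tw_t\big(|x_t+\xi_t|^3+|x_t-\xi_t|^3-2|x_t|^3\big).$$
For the last inequality, expand separately when $|x_t|\ge|d|$ and when $|x_t|<|d|$. Terms with $i\notin E_t$ are nonnegative by convexity. Taking expectations and summing over $i$, the right side telescopes to $2\sum_tw_t\mathbb E|f-P_tf|^3$. □

**Theorem 4 (Gaussian leading constant).** *For $2<p<\infty$ and $\varepsilon>0$ there is $K_{p,\varepsilon}$ such that, for every number of independent blocks, every fractional cover and every real $H\in L^p$,*
$$\rho_{\{b\}}(H)\le(G_p+\varepsilon)\|\Gamma(H)^{1/2}\|_p+K_{p,\varepsilon}J(H)^{1/p}.\tag{5}$$

*Proof.* By conditioning on $Z_b$ and using Minkowski's inequality, it suffices to treat functions of the nuisance blocks. Suppose no constant works. After translation and scaling, there is a sequence of spaces, covers and functions $H=H_k$ with
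$$\|H\|_p=\inf_m\|H-m\|_p=1,\qquad\|\Gamma^{1/2}\|_p\le A:=\frac1{G_p+\varepsilon},\qquad J\to0.$$
Write $D_t=|H-H^{(t)}|$.

*Step 1: a limit law.* Take $0<\theta\le1$ and $F=(|H|-R)_+$. Since $\mathbb P(F>0)\le R^{-p}$, Hölder's inequality gives $\|F\|_{p-\theta}^p\le\frac12\|F\|_p^p$ for $R$ large in terms of $p,\theta$.

Apply Lemma 2 with $q=p$. Its integrand is at most $2p\theta|H|^{p-2}D_t^2$ when $F^{(t)}\ge F/2$, and at most $2^pD_t^p$ otherwise. Let $H^*$ come from a further independent resampling of $E_t$. We have $|H|^{p-2}\le2^p(|H^*|^{p-2}+|H-H^*|^{p-2})$. Conditional independence and Hölder's inequality then give
$$\sum_tw_t\mathbb E|H|^{p-2}D_t^2\le2^p\big(2\,\mathbb E|H|^{p-2}\Gamma+J\big)\le2^p(2A^2+J).$$
Thus $\limsup_k\mathbb E(|H_k|-R)_+^p\le C_p\theta$. As $\theta$ is arbitrary, the variables $|H_k|^p$ are uniformly integrable. Along a subsequence, the law of $H_k$ converges to some $\mu$ with
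$$\inf_m\int|x-m|^p\,d\mu\ge1.\tag{6}$$

The measures $\mathbb E[\Gamma;H\in\cdot\,]$ are bounded and tight by Hölder's inequality, so we may assume that they converge weakly to some $\lambda$. For bounded continuous $\chi$, we have $|\int\chi\,d\lambda|\le A^2\|\chi\|_{L^{p/(p-2)}(\mu)}$. By duality, $\lambda=\sigma^2\mu$ for a Borel function $\sigma\ge0$ with $\|\sigma\|_{L^p(\mu)}\le A$.

*Step 2: isoperimetry in the limit.* Fix $x<y$ and small $\alpha,\zeta>0$. Let $\phi$ equal $1-\alpha$ up to $x+\zeta$, equal $\alpha$ from $y-\zeta$ on, and be linear in between. Put
$$f=\phi(H),\qquad\Lambda=\sum_tw_t(f-P_tf)^2,\qquad O=\{H\in[x,y]\}.$$
Both $(f-P_tf)^2$ and $\operatorname{Var}_tf$ are at most $\mathbb E[(f-f^{(t)})^2\mid Z]$. Outside $O$, the event $f\ne f^{(t)}$ forces $D_t>\zeta$. Hence $\Lambda$ and $\Gamma(f)$ each have integral at most $J/\zeta^p\to0$ outside $O$. It follows that
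$$\mathbb E\sqrt\Lambda\le\sqrt{\mathbb P(O)\,\mathbb E\Lambda}+o(1),\qquad\mathbb E\Lambda=\mathbb E\Gamma(f)\le\operatorname{Lip}(\phi)^2\,\mathbb E[\Gamma(H);O]+o(1).$$
For every $s>0$, the cubic sum in Lemma 3 is at most $s\,\mathbb E\Lambda+s^{-p}\operatorname{Lip}(\phi)^pJ$. It therefore tends to zero.

Apply Lemma 3, let $k\to\infty$, and then let $\alpha,\zeta\to0$. For the linear ramp $\phi_{x,y}$ from $1$ to $0$ on $[x,y]$, we obtain
$$I\Big(\int\phi_{x,y}\,d\mu\Big)\le\mu([x,y])+\frac{\sqrt{\mu([x,y])\,\lambda([x,y])}}{y-x}.$$
Let $F_\mu$ be the distribution function of $\mu$, and $\varrho$ the density of its absolutely continuous part. Letting $y\downarrow x$ gives
$$I(F_\mu(x))\le\sigma(x)\varrho(x)\quad\text{for Lebesgue-almost every }x.\tag{7}$$

*Step 3: rearrangement.* Define $u(s)=\inf\{x:F_\mu(x)\ge\Phi(s)\}$, so that $u(g)$ has law $\mu$. For $s<s'$, we have $0<F_\mu<1$ on $(u(s),u(s'))$. Thus (7) gives
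$$u(s')-u(s)\le\int_{(u(s),u(s'))}\frac{\sigma(x)\varrho(x)}{I(F_\mu(x))}\,dx\le\int_s^{s'}\sigma(u(r))\,dr.$$
For the second inequality, bound $\varrho\,dx$ by the nonatomic part of $\mu$ and substitute $x=u(r)$. Whenever $u(r)$ is not an atom, $I(F_\mu(u(r)))=\Phi'(r)$, which cancels the Gaussian density.

So $u$ is locally absolutely continuous and $\|u'(g)\|_p\le A$. By (3), $\inf_m\|u(g)-m\|_p\le G_pA<1$, contradicting (6). □

## 4 THE RANGE ALLOWED BY A COVER VALUE

**Theorem 5 (Two-sided specificity).** *For $2<p<\infty$ and $\varepsilon>0$ there is $\kappa_0$ such that, whenever $\mathcal C\ge\kappa_0\max_t\delta_t^2$,*
$$\Big(\frac{G_p}{\gamma_p}-\varepsilon\Big)\sqrt{\mathcal C}\le\mathcal S_p\le(G_p+\varepsilon)\sqrt{\mathcal C}.\tag{8}$$

*Proof.* Scale so that $\mathcal C=1$, and let $w,y$ be optimal in (1).

Let $H$ be feasible. For any $\psi(Z_{S_t})$, we have $\operatorname{Var}_tH\le P_t(H-\psi)^2$, and resampling $E_t$ leaves $\psi$ unchanged. Hence $\|\operatorname{Var}_tH\|_{p/2}\le\delta_t^2$ and $\|H-H^{(t)}\|_p\le2\delta_t$. This gives $\|\Gamma\|_{p/2}\le1$ and $J\le2^p\max_t\delta_t^{p-2}$. Theorem 4, applied with $\varepsilon/2$, proves the upper bound.

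For the lower bound, put $g=\sum_{c\ne b}\sqrt{y_c}Z_c$ and take $u$ as in (4). Let $g_t$ omit the terms in $E_t$. The difference $g-g_t$ is normal, independent of $g_t$, and has variance at most $\delta_t^2$. By Taylor's theorem,
$$\|u(g)-u(g_t)\|_p\le\gamma_p\delta_t\|u'(g_t)\|_p+O(\delta_t^2)=\gamma_p\delta_t(1+O(\delta_t)),$$
with constants depending only on $u,p$. Dividing $u(g)$ by $\gamma_p(1+O(\max_t\delta_t))$ makes it feasible. Choose $u$ nearly optimal in (3), and then take $\kappa_0$ large. □

**Where the gap comes from.** The Gaussian witness has normal task errors, whose $L^p$ norm is $\gamma_p$ times their standard deviation. A single sign has no such loss. A representation can therefore mix more if every task excludes just one of the coordinates it uses. The next section shows that this possibility is hard to detect.

## 5 HARDNESS OF IMPROVING THE COVERING BOUND

### 5.1 SUMS OF MANY SMALL TERMS

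The function $\psi$ in (2) can depend on the task. We therefore need a moment bound that survives a shift depending on which terms were selected.

**Lemma 6 (Moments after an adaptive shift).** *For $2<p<\infty$ there are $\beta_p>1$ and $C_p$ with the following property. Let $(\Theta_i,Y_i)$ be finitely many independent pairs with $Y_i\in L^p$ and $\mathbb E[Y_i\mid\Theta_i]=0$. Put $\sigma_i^2=\mathbb EY_i^2$, $\sigma^2=\sum_i\sigma_i^2$ and $\zeta=\max_i\sigma_i$. Then every measurable $m$ satisfies*
$$\Big\|\sum_iY_i-m(\Theta)\Big\|_p\ge\beta_p\sigma-C_p\zeta.$$
*For $p\ge4$ we can, and do, take $\beta_p=\gamma_{2\lfloor p/2\rfloor}$.*

*Proof.* For an index set $A$, put $d_q(A)=\inf_m\mathbb E|\sum_{i\in A}Y_i-m(\Theta_A)|^q$. Then $d_2(A)=\sum_{i\in A}\sigma_i^2$.

Let $4\le q\le p$ be even, let $W$ be the optimal residual, and put $W_i=W-Y_i$. Optimality gives $\mathbb E[mW^{q-1}]=0$, and conditional centering gives $\mathbb E[Y_iW_i^{q-1}]=0$. As in the zero-bias identity of Goldstein & Reinert (1997),
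$$d_q(A)=\sum_{i\in A}\mathbb E\big[Y_i(W^{q-1}-W_i^{q-1})\big]=(q-1)\sum_{i\in A}\int_0^1\mathbb E\big[Y_i^2(W_i+sY_i)^{q-2}\big]ds.$$
Given $(\Theta_i,Y_i)$, the variable $W_i+sY_i$ is an admissible residual for $A\setminus\{i\}$. Hence
$$d_q(A)\ge(q-1)\sum_{i\in A}\sigma_i^2\,d_{q-2}(A\setminus\{i\}).$$
By induction, $d_q(A)\ge(q-1)!!\,\big(d_2(A)-(q/2-1)\zeta^2\big)_+^{q/2}$. Since $(q-1)!!=\gamma_q^q$, monotonicity of norms proves the lemma for $p\ge4$.

Now let $2<p<4$, scale to $\sigma=1$, and put $W=\sum_iY_i-m(\Theta)$. Taking $C_p=\sqrt3\beta_p$ handles $\zeta^2>1/3$. Otherwise, split the indices into two groups with sums $Y',Y''$, each of variance at least $1/3$.

If no $\beta_p>1$ works, there are such examples with $1\le\|W\|_2\le\|W\|_p\to1$. Then $\mathbb E[|W|^p-1-\frac p2(W^2-1)]\to0$, and strict convexity gives $W^2\to1$ in $L^1$. Given $\Theta$, take independent copies $Y_1',Y_2',Y_1'',Y_2''$. Each $W_{jk}=Y_j'+Y_k''-m$ has the law of $W$, and
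$$W_{11}^2-W_{12}^2-W_{21}^2+W_{22}^2=2(Y_1'-Y_2')(Y_1''-Y_2'').$$
The left side tends to zero in $L^1$. The two differences on the right are independent. Each has second moment at least $2/3$ and $L^p$ norm at most $2\|W\|_p$. By Hölder's inequality their $L^1$ norms are bounded away from zero, a contradiction. □

### 5.2 PATTERNS WITH EQUAL COVER VALUES

We use the following form of Label Cover (Arora et al., 1998; Raz, 1998; Feige, 1998). An instance is a biregular bipartite graph on $V\cup V'$, with a map $\pi_{v\omega}:\Sigma\to\Sigma'$ on each edge. A labeling $\ell$ satisfies the edge if $\pi_{v\omega}(\ell(v))=\ell(\omega)$. For every $\eta>0$ there are finite alphabets for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most an $\eta$ fraction of the edges.

These instances can be taken to be parallel repetitions of the clause–variable game, with three distinct variables per clause. Each $v\in V$ then has a probability vector $y_v$ on $\Sigma$ whose image under every $\pi_{v\omega}$ is uniform. To obtain it, choose independently in each clause a uniform assignment with an odd number of true literals.

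**Theorem 7 (Hardness at a fixed cover value).** *Fix $2<p<\infty$, $\varepsilon>0$ and $\kappa_0$. For support patterns with all $\delta_t=1$ and cover value $\mathcal C=\kappa\ge\kappa_0$, it is NP-hard to distinguish*
$$\mathcal S_p\ge(G_p-\varepsilon)\sqrt\kappa\qquad\text{from}\qquad\mathcal S_p\le\Big(\frac{G_p}{\beta_p}+\varepsilon\Big)\sqrt\kappa.$$
*Both cases occur. In particular, the upper constant in (8) is sharp, and so is the lower constant when $p$ is even.*

*Proof.* Choose $\eta$ small in terms of $p,\varepsilon$, and then a large integer $N_0$. Below, $o(1)$ refers to $N_0\to\infty$, uniformly over instances with the given alphabets. Put $N=N_0|V|^2$ and $\kappa=N|V|$.

*Construction.* The nuisance blocks are indexed by $V\times\Sigma\times[N]$. We generate a list of distinct pairs $(v,a)$ in one of two ways.

- **Vertex task.** Choose $v\in V$ uniformly and list $(v,a)$ for every $a\in\Sigma$.
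- **Consistency task.** Choose $\omega\in V'$ uniformly. Independently for each $i\in\Sigma'$, choose a uniform neighbor $v_i$ and list $(v_i,a)$ for every $a\in\pi_{v_i\omega}^{-1}(i)$.

Attach an independent uniform copy index in $[N]$ to each listed pair. The resulting triples form an exclusion set $E$. Include one task for every possible outcome. Since $|E|\le|\Sigma||\Sigma'|$, the construction has polynomial size.

The $\kappa$ vertex tasks with constant copy index cover all nuisance blocks. The dual weights $y_{(v,a,j)}=y_v(a)$ sum to $\kappa$ and give every exclusion set weight one. Hence $\mathcal C=\kappa$.

*Satisfiable instances.* Let $\ell$ satisfy every edge. Each exclusion set contains exactly one of the $\kappa$ blocks $(v,\ell(v),j)$. In a consistency task, it is the one listed for $i=\ell(\omega)$. Put
$$X=\kappa^{-1/2}\sum_{v,j}\operatorname{sign}Z_{(v,\ell(v),j)},\qquad H=\sqrt\kappa\,u(X),$$
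with $u$ as in (4). Deleting one sign changes $H$ by at most $|u'(X)|+O(\kappa^{-1/2})$. The central limit theorem gives $\rho_{S_t}(H)\le1+o(1)$ and $\rho_{\{b\}}(H)/\sqrt\kappa\to\inf_m\|u(g)-m\|_p$. Rescaling $H$ and choosing $u$ nearly optimal gives the first alternative.

Now suppose that every labeling satisfies at most an $\eta$ fraction of the edges, and let $H$ be any feasible function.

*Step 1: smoothing removes interactions.* Let $P_c$ integrate out $Z_c$, and put $\Delta_c=\mathrm{id}-P_c$. Every $c\ne b$ is excluded by some task, so $\|\Delta_cH\|_p\le2$. Set
$$s=N^{-3/4},\qquad T=\prod_{c\ne b}(\mathrm{id}-s\Delta_c),\qquad f=TH.$$
Each factor is an $L^p$ contraction that preserves the class of functions of $Z_{S_t}$. Thus $f$ is feasible. Telescoping gives
$$\|f-H\|_p\le2s|\Sigma|\kappa=2|\Sigma|N_0^{-1/4}\sqrt\kappa=o(\sqrt\kappa).\tag{9}$$

Consider the map $F\mapsto(\Delta_cTF)_{c\ne b}$. By the ANOVA decomposition, its squared norm from $L^2$ to $L^2(\ell^2)$ is at most $\max_jj(1-s)^{2j}\le1/s$. Its norm from $L^\infty$ to $L^\infty(\ell^\infty)$ is at most $2$. Riesz–Thorin interpolation, applied to $F=\Delta_cH$, gives
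$$\sum_{c'\ne b}\|\Delta_{c'}\Delta_cf\|_p^p\le4^p/s.$$
Averaging over the copy index of $c'$, any two distinct listed pairs therefore satisfy $\mathbb E\|\Delta_{c'}\Delta_cf\|_p^p\le4^pN^{-1/4}$.

Write
$$f(Z^E)-f(Z)=\sum_{c\in E}\big(f(Z^{\{c\}})-f(Z)\big)+\mathrm{Rem}_E.$$
Telescoping twice expresses $\mathrm{Rem}_E$ as a sum of mixed second differences, one for each pair $c\ne c'$ in $E$. Such a difference is unchanged when $f$ is replaced by $\Delta_{c'}\Delta_cf$, so its norm is at most $4\|\Delta_{c'}\Delta_cf\|_p$. Hence $\mathrm{Rem}_E$ has $L^p$ norm $o(1)$ over $(E,Z,Z')$, for either type of task.

Put $X_c=f(Z^{\{c\}})-P_cf(Z)$. Given $Z$, these variables are independent and centered, with variances $\operatorname{Var}_cf(Z)$. Feasibility supplies a function $\psi_E$ of the blocks outside $E$ with $\|f(Z^E)-\psi_E(Z)\|_p\le1$. Collecting the terms that do not involve $Z'$ gives a function $m$ such that
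$$\Big\|\sum_{c\in E}X_c-m(E,Z)\Big\|_p\le1+o(1).$$
Let $A_1(Z)$ and $A_2(Z)$ be the conditional $L^p$ norms of this residual given $Z$, for vertex and consistency tasks respectively. Then $\|A_1\|_p,\|A_2\|_p\le1+o(1)$.

*Step 2: a dominant term would give a labeling.* Fix $Z$ and define
$$x_{v,a}=\frac1N\sum_j\operatorname{Var}_{(v,a,j)}f,\qquad x_v=\sum_ax_{v,a},\qquad\Gamma=\sum_{c\ne b}\operatorname{Var}_cf=\kappa\,\mathbb E_vx_v.$$
The residual of a vertex task at $v$ has second moment at least $x_v$. Hence
$$\mathbb E_vx_v^{p/2}\le A_1^p.\tag{10}$$

For a consistency task at $\omega$, let $\Theta_i$ consist of $v_i$ and the copy indices in the $i$th group. Let $Y_i$ be the sum of the $X_c$ in that group. Different groups use distinct blocks, so the pairs $(\Theta_i,Y_i)$ are independent. They are conditionally centered, with variances
$$\sigma_{\omega,i}^2=\mathbb E_{v\sim\omega}\sum_{a\in\pi_{v\omega}^{-1}(i)}x_{v,a}.$$
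Biregularity gives $\mathbb E_\omega\sum_i\sigma_{\omega,i}^2=\Gamma/\kappa$. Apply Lemma 6 for each $\omega$ and take $L^2$ norms over $\omega$:
$$\beta_p\sqrt{\Gamma/\kappa}\le A_2+C_p\big(\mathbb E_\omega\max_i\sigma_{\omega,i}^2\big)^{1/2}.\tag{11}$$

We claim that
$$\mathbb E_\omega\max_i\sigma_{\omega,i}^2\le2A_1^2\eta^{1-2/p}.\tag{12}$$
If $A_1=0$, this follows from (10). Otherwise put $M=A_1^2\eta^{-2/p}$. By (10), vertices with $x_v>M$ contribute at most $\mathbb E_v[x_v;x_v>M]\le A_1^2\eta^{1-2/p}$.

Let $\bar\sigma_{\omega,i}^2$ be the contribution of the remaining vertices to $\sigma_{\omega,i}^2$. Label each remaining $v$ randomly, choosing $a$ with probability at least $x_{v,a}/M$, and label the rest of $V$ arbitrarily. Label $\omega$ by an index maximizing $\bar\sigma_{\omega,i}^2$. The expected fraction of satisfied edges is at least $\mathbb E_\omega\max_i\bar\sigma_{\omega,i}^2/M$ and at most $\eta$. Since $M\eta=A_1^2\eta^{1-2/p}$, this proves (12).

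*Step 3: the global bound.* Substitute (12) into (11) and take $L^p$ norms over $Z$:
$$\|\Gamma^{1/2}\|_p\le\big(\beta_p^{-1}+C_p'\eta^{1/2-1/p}+o(1)\big)\sqrt\kappa.\tag{13}$$
Apply Theorem 4 to $f$, using the cover by singletons with unit weights. Feasibility gives $J(f)\le2^p|\Sigma|\kappa$. Because $p>2$, we have $J(f)^{1/p}=o(\sqrt\kappa)$. Together with (9) and (13), this gives the second alternative. □

Adding a task with support $\{c\}$ for each $c\ne b$ leaves $\mathcal C$ and $\mathcal S_p$ unchanged. The hard patterns then satisfy the source's condition for exact identification of every block.

### 5.3 THE BEST POLYNOMIAL-TIME BOUND

A *certificate with ratio $R$* for a quantity is a polynomial-time algorithm whose output lies between that quantity and $R$ times it. Its input is the support pattern and rational error levels.

We also consider whether $L^p$ error information improves the original variance bound. Let $\mathcal V_p$ be the supremum of $\mathbb E\operatorname{Var}(H\mid Z_b)$ over feasible $H$.

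**Corollary 8 (Exact thresholds for even moments).** *Fix an even $p\ge4$ and $\varepsilon>0$, and assume P ≠ NP.*

1. *For every sufficiently large $\kappa_0$, on inputs with $\mathcal C\ge\kappa_0\max_t\delta_t^2$, a fixed multiple of $\sqrt{\mathcal C}$ certifies $\mathcal S_p$ with ratio $\gamma_p+\varepsilon$. No certificate has ratio $\gamma_p-\varepsilon$ on these inputs.*
2. *On all inputs, $\mathcal C$ certifies $\mathcal V_p$ with ratio $\gamma_p^2$. No certificate has ratio $\gamma_p^2-\varepsilon$.*

*Proof.* Part 1 combines Theorems 5 and 7, since $\beta_p=\gamma_p$.

For part 2, the $L^p$ constraints imply the $L^2$ constraints, so $\mathcal V_p\le\mathcal C$. The feasible function $\gamma_p^{-1}\sum_c\sqrt{y_c}Z_c$ gives $\mathcal V_p\ge\mathcal C/\gamma_p^2$. In the satisfiable case of the reduction, $\sqrt\kappa X$ is feasible and has variance $\kappa$. In the other case, the Efron–Stein inequality, (9) and (13) bound $\mathcal V_p/\kappa$ by $\gamma_p^{-2}$ plus an arbitrarily small constant. □

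## 6 LARGE MOMENTS AND INTEGRAL COVERS

We now let $p$ grow. Write $\operatorname{cost}(A)$ for the least value of $\sum\delta_t$ over collections of exclusion sets covering $A$, and put $\mathcal I=\operatorname{cost}([B]\setminus\{b\})$.

**Theorem 9 (Growth in the moment).** *Every pattern satisfies $\mathcal S_\infty=\mathcal I$. For unit errors, $2\le p<\infty$ and $\tau\ge2$,*
$$\sup\{\mathcal S_p:\mathcal C\le\tau\}\asymp\tau\log\big(1+\sqrt{p/\tau}\big),$$
*where the supremum is over patterns with any number of blocks and the implied constants are universal.*

*Proof.* Let $H$ be feasible for $p=\infty$. Resample all nuisance blocks in stages, each stage lying inside one set of an optimal cover. Almost surely, $H$ changes by at most $2\mathcal I$. Taking the midpoint of its essential range given $Z_b$ proves $\mathcal S_\infty\le\mathcal I$.

Conversely, take $H=2\operatorname{cost}(\{c\ne b:Z_c>0\})$. Removing $E_t$ from this set lowers $H$ by an amount in $[0,2\delta_t]$, so $H$ is feasible for every $p$. It takes each of the values $0$ and $2\mathcal I$ with probability at least $2^{-(B-1)}$. Thus
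$$\mathcal S_p\ge2^{-(B-1)/p}\,\mathcal I,\tag{14}$$
which also settles $p=\infty$.

*Lower bounds.* If $p\le\tau$, use $k=\lfloor\tau\rfloor$ singleton exclusion sets and let $H$ be the sum of their signs. For $j=\lfloor p/2\rfloor$,
$$\mathbb EH^{2j}\ge\binom kj\frac{(2j)!}{2^j}\ge(2jk/e^2)^j.$$
By symmetry the best shift is zero, so $\mathcal S_p\gtrsim\sqrt{p\tau}$.

If $p\ge\tau$, put $k=\lfloor\log_2(2p/\tau)\rfloor$ and use a standard set-cover gap example (Vazirani, 2001). Its blocks are the nonzero vectors of $\mathbb F_2^k$, and each nonzero linear functional excludes the vectors on which it equals one. Weights $2^{1-k}$ give a fractional cover of cost at most two. An integral cover needs $k$ functionals. Take $\lfloor\tau/2\rfloor$ disjoint copies. Then $\mathcal C\le\tau$ and $B-1\le p$, so (14) gives $\mathcal S_p\ge k\lfloor\tau/2\rfloor/2\gtrsim\tau\log(2p/\tau)$.

*Upper bound.* Take a fractional cover with $\sum_tw_t\le\tau$. Feasibility gives $J(H)\le2^p\tau$. By homogeneity and conditioning on $Z_b$, it suffices to bound $\|H-\mathbb EH\|_p$ for functions of the nuisance blocks with $J(H)\le\tau$.

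Put $\nu_q=\|H-\mathbb EH\|_q$. The source's variance inequality gives $\nu_2\le\sqrt\tau$. For $2\le q\le p$, apply Lemma 2 to $|H-\mathbb EH|$ with $\theta=1$, and then use Hölder's inequality:
$$1-(\nu_{q-1}/\nu_q)^q\le\tau\min\{1/\nu_q,\ q/\nu_q^2\}.$$
If $\nu_q>M:=2\min\{\tau,\sqrt{p\tau}\}$, the right side is at most $1/2$. In that case
$$\nu_q-\nu_{q-1}\le\nu_q\log(\nu_q/\nu_{q-1})\le2\tau\min\{1/q,\ 1/M\}.$$
Descend from $q=p$ in unit steps until $\nu_q\le M$, which holds once $q\le2$. This yields
$$\nu_p\le M+2\tau\int_0^p\min\{1/q,1/M\}\,dq\lesssim\tau\log\big(1+\sqrt{p/\tau}\big).\qquad□$$

## 7 SCOPE

**Limitations.** The results assume independent blocks, a scalar target, known supports and population errors. The constants in (8) require fixed $p$ and a cover value large relative to every squared task error. The compactness argument gives no explicit $\kappa_0$.

The exact hardness threshold is proved only for even $p$. For other finite $p>2$, the same arguments place it between $\beta_p>1$ and $\gamma_p$, and $\gamma_p/\beta_p=1+O(1/p)$ as $p$ grows. Hardness is a worst-case statement, so structured patterns may admit better efficient bounds.

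## 8 CONCLUSION

For independent blocks and a scalar target, the covering program is exact at $p=2$, while the optimal bound is NP-hard to approximate arbitrarily well at every finite $p>2$. For even $p$ and large relative cover value, some patterns allow an improvement by a factor approaching $\gamma_p$, and asymptotically none allows more. Unless P = NP, no polynomial-time method has a better worst-case ratio than the rescaled program.
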